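\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{hyp}{Hypothesis}[section]
\numberwithin{equation}{section}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\toC}{\stackrel{\cC}{\rightsquigarrow}}
\newcommand{\toJ}{\stackrel{\cJ_1}{\rightsquigarrow}}
\newcommand{\toM}{\stackrel{\cM_1}{\rightsquigarrow}}
\newcommand{\toP}{\stackrel{Pr}{\rightsquigarrow}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title[CLT for martingales with a L\'evy clock]
{A central limit theorem for martingales with a L\'evy clock: counterexamples and a short proof of the corrected statement}
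\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
R\'emillard and Vaillancourt stated a functional central limit theorem for square integrable martingales whose compensators converge to a L\'evy process or to the inverse of one. We show that it is false as stated, and that its hypotheses force the limiting compensator to be continuous. Under the same hypotheses, we prove that the announced convergence to an independently time-changed Brownian motion holds if and only if the largest jump tends to zero in mean square and, when the limiting compensator is random, the increments of the inverse compensators are asymptotically independent of the past. The proof is short and relies on no earlier central limit theorem.
\end{abstract}

\maketitle

\section{Introduction}

Let $M_n$ be square integrable martingales with predictable compensators $A_n$, let $\tau_n$ be the inverse of $A_n$, and put $W_n=M_n\circ\tau_n$. Suppose that $A_n$ converges in the $\cJ_1$-topology to a process $A$, and that either $A$ or its inverse is an inhomogeneous L\'evy process. Under further conditions bearing only on the compensators (Hypothesis \ref{hyp:RV} below), the main theorem of \citet[Theorem 2.3]{RV3} asserts that $(M_n,A_n,W_n)$ converges to $(W\circ A,A,W)$, where $W$ is a Brownian motion independent of $A$.

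Our aim was a simpler proof of that theorem. \emph{It cannot be proved at the stated strength, because it is false}: a constant sequence equal to a compensated Poisson process satisfies every hypothesis. We prove instead a corrected theorem, which gives this convergence under two additional conditions. One concerns the jumps of $M_n$. The other concerns the increments of $\tau_n$, and is needed only when $A$ is random. We also prove that the conditions are necessary, so the corrected theorem covers every sequence which satisfies the original hypotheses and for which the original conclusion is true.

The simplification comes from reversing the order of two operations. The original argument changes time first. It then calls on the CLT of \citet{RV1} for $W_n$, on continuity theorems for inversion and composition in the Skorohod topologies, and on Lenglart's inequality to return to $M_n$. We pass to the limit first, and change time in the limit. This is possible because the hypotheses turn out to make $A$ continuous. The convergence of $W_n$ and $\tau_n$ then follows from one pathwise inequality, \eqref{eq:key}.

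The results are stated in Section \ref{sec:main}. Earlier work and the counterexamples are discussed in Section \ref{sec:examples}. Appendices \ref{app:levy}, \ref{app:inverse} and \ref{app:tight} each contain one lemma, and Appendix \ref{app:proofs} derives the main results.

\section{Main results}\label{sec:main}

Write $D$ for the space of c\`adl\`ag paths on $[0,\infty)$. For $x\in D$, let $J_T(x)=\sup_{0<t\le T}|x(t)-x(t-)|$. Throughout, $M_n$ is a real c\`adl\`ag martingale with $M_n(0)=0$ and $E\{M_n(t)^2\}<\infty$ for all $t$. The filtration $\mathbb{F}=(\cF_t)$ satisfies the usual conditions and may depend on $n$. We set
\[
A_n=\langle M_n\rangle,\qquad \tau_n(s)=\inf\{t\ge0;\,A_n(t)>s\},\qquad W_n=M_n\circ\tau_n .
\]
By an inhomogeneous L\'evy process we mean a c\`adl\`ag process, null at $0$, with independent increments and no fixed time of discontinuity.

\subsection{Topologies and standard tools}\label{ssec:tools}

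Weak convergence in the $\cJ_1$-topology is written $X_n\toJ X$, and $X_n\toC X$ when $X$ is also continuous. A $\cJ_1$-tight sequence is $\cC$-tight if all its limit points are continuous. For vector-valued paths, let $\omega_{\mathbb M}(x,\delta,T)$ be the supremum of the distance from $x(t_2)$ to the segment $[x(t_1),x(t_3)]$, over $0\le t_1<t_2<t_3\le T$ with $t_3-t_1<\delta$. As in \citet{Sk} and \citet{RV3}, $X_n\toM X$ means that the finite dimensional distributions converge along a dense set of times containing $0$, and that
\begin{equation}\label{eq:M1}
\lim_{\delta\to0}\limsup_{n\to\infty}P\{\omega_{\mathbb M}(X_n,\delta,T)>\ve\}=0,\qquad \ve,T>0.
\end{equation}

Besides optional stopping, Doob's inequalities and Prohorov's theorem, the proofs use the following textbook facts.

\begin{itemize}
\item[(F1)] Adapted c\`adl\`ag processes $X_n$ are $\cJ_1$-tight if, for each $T$, the variables $\sup_{t\le T}|X_n(t)|$ are tight and $X_n(\sigma_n+\delta_n)-X_n(\sigma_n)\toP0$ for all stopping times $\sigma_n\le T$ and all constants $\delta_n\in[0,1]$ tending to $0$ \citep{Aldous}.

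\item[(F2)] A $\cJ_1$-tight sequence $X_n$ is $\cC$-tight if and only if $J_T(X_n)\toP0$ for all $T$. Its largest oscillation over subintervals of $[0,T]$ of length $\delta_n\to0$ then tends to $0$ in probability. A pair of $\cC$-tight sequences is $\cC$-tight \citep[VI.3.26 and VI.3.33]{JS}.

\item[(F3)] If $X_n\toC X$, there are copies of $X_n$ and $X$ on one probability space for which the convergence is almost sure and locally uniform. This is Skorohod's representation theorem \citep[Theorem 6.7]{Bill}.

\item[(F4)] Non-negative integrable variables converging in law to an integrable limit are uniformly integrable if and only if their means converge to the mean of the limit \citep[Theorems 3.5 and 3.6]{Bill}.

\item[(F5)] Let $M$ be a continuous $(\cH_t)$-martingale, null at $0$. If $M$ has finite variation on compact sets, it vanishes. If $\langle M\rangle_\infty=\infty$ and $\tau$ is the inverse of $\langle M\rangle$, then $W=M\circ\tau$ is an $(\cH_{\tau(s)})$-Brownian motion and $M=W\circ\langle M\rangle$. The second statement is the Dambis--Dubins--Schwarz theorem \citep[IV.1.2 and V.1.6]{RY}.
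\end{itemize}

\subsection{Hypotheses and statements}

Here are the assumptions of \citet[Hypothesis 2.1]{RV3}, with their labels. In that paper, the process $A_n\circ\tau_n$ in (d) is denoted by $\langle W_n\rangle$.

\begin{hyp}\label{hyp:RV}
For some c\`adl\`ag process $A$ with $A(0)=0$ and inverse $\tau(s)=\inf\{t\ge0;\,A(t)>s\}$:
\begin{itemize}
\item[(a)] $A_n(\infty)=\infty$ almost surely, for every $n$;
\item[(b)] (i) $A_n\toJ A$; (ii) $E\{A_n(t)\}\to E\{A(t)\}<\infty$ for every $t\ge0$; (iii) $A(\infty)=\infty$ almost surely;
\item[(c)] $E\{A_n\circ\tau_n\circ A_n(t)-A_n(t)\}\to0$ for every $t\ge0$;
\item[(d)] $E\{A_n\circ\tau_n(s)\}\to s$ for every $s\ge0$;
\item[(e)] at least one of the following is true:\\
(i) $A$ is an inhomogeneous L\'evy process;\\
(ii) $\tau$ is one, and $\tau_n\stackrel{f.d.d.}{\rightsquigarrow}\tau$;\\
(iii) $\tau$ is one, and $\tau_n(0)=0$ for every $n$.
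\end{itemize}
\end{hyp}

Theorem 2.3 of that paper draws three conclusions from Hypothesis \ref{hyp:RV}. In them, $W$ is a Brownian motion independent of $A$, hence of $(A,\tau)$, and $M=W\circ A$.
\begin{itemize}
\item[(S1)] $W_n\toC W$ and $(M_n,A_n,W_n)\toJ(M,A,W)$.
\item[(S2)] Under (e.ii) or (e.iii), $(A_n,\tau_n,W_n)\toM(A,\tau,W)$.
\item[(S3)] If moreover $J_T(M_n)\toP0$ for all $T$, then $(M_n,A_n,W_n)\toC(M,A,W)$ and $(M_n,A_n,\tau_n,W_n)\toM(M,A,\tau,W)$.
\end{itemize}
All three can fail, as Section \ref{ssec:counter} shows. The missing conditions are the following.

\begin{itemize}
\item[(L)] For every $T>0$, $E\{J_T(M_n)^2\}\to0$.
\item[(I)] For all $0\le s_1\le\dots\le s_k\le s<t$, all $\lambda>0$ and all bounded continuous $f:\mathbb{R}^{2k}\to\mathbb{R}$,
\[
\operatorname{Cov}\Bigl[f\bigl\{(W_n(s_j),\tau_n(s_j))_{j\le k}\bigr\},\ e^{-\lambda\{\tau_n(t)-\tau_n(s)\}}\Bigr]\to0 .
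\]
\end{itemize}

Condition (L) is of Lindeberg type. Condition (I) involves only the past of $W_n$, and says nothing about its increments over $[s,t]$ or later. It holds, for instance, whenever $E[e^{-\lambda\{\tau_n(t)-\tau_n(s)\}}\mid\cF_{\tau_n(s)}]$ converges in probability to a constant for all $s<t$ and $\lambda>0$, because the argument of $f$ is $\cF_{\tau_n(s)}$-measurable.

Our first result, proved in Appendix \ref{pf:prop}, shows that Hypothesis \ref{hyp:RV} excludes discontinuous limiting compensators. They remain excluded if (d) is dropped, as long as (S1) is kept.

\begin{prop}\label{prop:cont}
Assume Hypothesis \ref{hyp:RV}(a) and (b). If (d) holds, or if $W_n\toC W$ for a Brownian motion $W$, then $A$ is almost surely continuous. If (e.i) holds as well, then $A$ is deterministic.
\end{prop}

The corrected theorem is proved in Appendix \ref{pf:thm}. It does not need Hypothesis \ref{hyp:RV}(c).

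\begin{thm}\label{thm:main}
Assume Hypothesis \ref{hyp:RV}(a), (b), (d) and (e). Let $W$ be a Brownian motion independent of $(A,\tau)$, and let $M=W\circ A$. Then $(M,A,W)$ is continuous, and the following are equivalent:
\begin{enumerate}
\item $(M_n,A_n)\toJ(M,A)$;
\item $(M_n,A_n,W_n)\toC(M,A,W)$;
\item condition {\rm(L)} holds, together with at least one of {\rm(e.i)} and {\rm(I)}.
\end{enumerate}
Suppose that these statements hold. Under (e.ii) or (e.iii), one also has
\begin{equation}\label{eq:quad}
(M_n,A_n,\tau_n,W_n)\toM(M,A,\tau,W).
\end{equation}
Under (e.i), \eqref{eq:quad} holds if and only if $\tau_n(0)$ converges in probability to the constant $\tau(0)$.
\end{thm}

\begin{rem}
Statement (2) implies (S1), which implies (1). Thus (S1) is true exactly when (3) is. In that case (S2) and (S3) are true as well, except that under (e.i) alone the $\cM_1$-convergence in (S3) requires the condition at the origin. That condition is not automatic. Continuous Gaussian martingales with $A_n(t)=(t-1)_++t/n$ satisfy Hypothesis \ref{hyp:RV} and (L), yet $\tau_n(0)=0$ and $\tau(0)=1$.
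\end{rem}

\begin{rem}
The proof uses (d) only to show that $A$ is continuous. Theorem \ref{thm:main} therefore remains valid when (d) is replaced by the continuity of $A$.
\end{rem}

\section{Earlier work and examples}\label{sec:examples}

\subsection{Earlier work}

Proving a martingale CLT by tightness and identification of the limit is classical; see \citet{Reb}, \citet[Theorem 7.1.4]{EK} and the survey of \citet{Whitt}. Condition (L) appears in the last two references. Once Proposition \ref{prop:cont} is known, the convergence of $M_n$ under (L) and (e.i) is a case of this classical theorem. Results such as Lemma \ref{lem:tight}, where the limiting compensator is random, can be found in \citet[Chapter IX]{JS} and \citet{Yur}. Necessary conditions for Gaussian limits were studied by \citet{GH} and \citet{LS}. For random time changes in martingale CLTs, see \citet{Roo}, and for independently time-changed Brownian motions as limits, see \citet{vZ}.

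Lemma \ref{lem:indep} is a version of \citet[Lemma A.1]{RV3}, and its proof is the standard argument with exponential martingales, as in \citet[Lemma 15.6]{Kal}. We also use two observations of \citet[Remark 3.1 and Lemma A.1]{RV2}: that (d) is a convergence in $L^1$, and the way to bound $\omega_{\mathbb M}$ by choosing one convex combination. None of these techniques is claimed as new. The contribution here consists of the refutation below, Proposition \ref{prop:cont}, and the equivalence in Theorem \ref{thm:main} with its direct proof.

\subsection{Counterexamples}\label{ssec:counter}

The first two examples are the familiar ones which show that a CLT needs a Lindeberg condition.

\begin{exmp}\label{ex:poisson}
Let $N$ be a Poisson process of rate $1$, and let $M_n(t)=N(t)-t$ for all $n$. Then $A_n(t)=\tau_n(t)=t$. Hypothesis \ref{hyp:RV} holds with $A(t)=\tau(t)=t$, including all three alternatives in (e). But $W_n(1)=N(1)-1$ is integer-valued for all $n$, so (S1) and (S2) fail. The same sequence contradicts Corollary 2.5 of \citet{RV3}.
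\end{exmp}

\begin{exmp}\label{ex:rare}
It is not enough that the jumps vanish in probability. Let $N_n$ be independent Poisson processes of rates $n^{-2}$, and let $M_n(t)=nN_n(t)-t/n$. Again $A_n(t)=\tau_n(t)=t$, so Hypothesis \ref{hyp:RV} and (I) hold. With probability $e^{-T/n^2}\to1$, one has $M_n(t)=-t/n$ for all $t\le T$. Hence $J_T(M_n)\toP0$ and $W_n=M_n\toC0$, contrary to (S3). Here
\[
E\{J_T(M_n)^2\}=n^2(1-e^{-T/n^2})\to T .
\]
\end{exmp}

The third example shows that (L) alone is not enough under (e.ii) or (e.iii).

\begin{exmp}\label{ex:dependent}
Let $B$ be a Brownian motion and $\Phi$ the standard normal distribution function. The variable $\xi_1=-\log\Phi\{B(1)\}$ is standard exponential. Let $\xi_2,\xi_3,\dots$ be independent standard exponential variables, independent of $B$, and let $N$ be the Poisson process with interarrival times $\xi_1,\xi_2,\dots$. Put
\[
\tau(s)=s+N\{(s-1)_+\},\qquad A(t)=\inf\{s\ge0;\,\tau(s)>t\}.
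\]
Then $\tau$ is a strictly increasing inhomogeneous L\'evy process. The process $A$ is continuous and unbounded, its inverse is $\tau$, and it satisfies $A(t)\le t$, $A(1)=1$ and $A\circ\tau(s)=s$.

Let $(\cG_s)$ be the usual augmentation of $\sigma\{B(u),u\le s;\ \xi_2,\xi_3,\dots\}$. In this filtration $B$ is a Brownian motion and $\tau$ is adapted, so each $A(t)$ is a bounded stopping time. By optional stopping,
\[
M_n=(-1)^nB\circ A
\]
is a continuous square integrable martingale for $\cF_t=\cG_{A(t)}$, with $A_n=A$, $\tau_n=\tau$ and $W_n=(-1)^nB$. Conditions (a)--(d), (e.ii), (e.iii) and (L) all hold.

The first jump of $\tau$ occurs at time $1+\xi_1$, so $\xi_1$ is a function of $A$. Moreover,
\[
M_n(1)=W_n(1)=(-1)^n\Phi^{-1}(e^{-\xi_1}).
\]
Hence the law of $(A_n,W_n)$ alternates between two distinct laws, and under neither of them are the components independent. All of (S1)--(S3) fail.

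Requiring the limit in (e) to have independent increments relative to $\mathbb F$, as \citet{RV3} do, does not exclude this example. Hypothesis \ref{hyp:RV} ties the limit to the sequence only through its law. One may therefore take as the limit an independent copy $(A',\tau')$ of $(A,\tau)$, and enlarge $\mathbb F$ by the natural filtration of $\tau'$.
\end{exmp}

\begin{rem}
The examples locate two gaps in \citet[Appendix E.1]{RV3}. First, Theorem 2.2 of that paper is applied to $W_n$ with no control on its jumps. That theorem, in the form printed there, is itself contradicted by Example \ref{ex:rare}, on taking for its auxiliary martingales $B_n$ one independent Brownian motion. Second, the independence lemma requires $\tau$ to have independent increments in a filtration for which $W$ is a Brownian motion. By Example \ref{ex:dependent}, the law of $\tau$ does not guarantee this.
\end{rem}

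\subsection{Discontinuous limits}

In \citet[Example 3.4]{RV3}, the limit $A$ is a Gamma process. By Proposition \ref{prop:cont}, Hypothesis \ref{hyp:RV}(d) fails there, so that example is covered neither by the original theorem nor by Theorem \ref{thm:main}. Its conclusion $(M_n,A_n)\toJ(W\circ A,A)$ is nevertheless correct. Indeed, the pair $(M_n,A_n)$ defined there has the law of $X(\lfloor n\,\cdot\rfloor/n)$ with $X=(W\circ A,A)$, and these discretizations of a c\`adl\`ag path converge to it in the $\cJ_1$-topology \citep[Section 12]{Bill}.

\appendix

\section{L\'evy processes and independence}\label{app:levy}

\begin{lem}\label{lem:indep}
Let $W$ be a Brownian motion and $\tau$ a finite non-decreasing process with $\tau(0)=0$, both adapted to a filtration $(\cG_s)$. Suppose that for all $s<t$, each of $W(t)-W(s)$ and $\tau(t)-\tau(s)$ is independent of $\cG_s$. Then $W$ and $\tau$ are independent.
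\end{lem}

\begin{proof}
Fix $0=s_0<\dots<s_m=S$, $\theta_j\in\mathbb R$ and $\lambda_j\ge0$. For $t\le S$, set
\begin{align*}
U_t&=\exp\Bigl[\,i\sum_{j=1}^m\theta_j\{W(s_j\wedge t)-W(s_{j-1}\wedge t)\}\Bigr],\\
V_t&=\exp\Bigl[-\sum_{j=1}^m\lambda_j\{\tau(s_j\wedge t)-\tau(s_{j-1}\wedge t)\}\Bigr].
\end{align*}
By the assumption on increments, $X_t=U_t/E(U_t)$ and $Y_t=V_t/E(V_t)$ are martingales on each $[s_{j-1},s_j]$, hence on $[0,S]$. Both are bounded and start at $1$, and $X$ is continuous. Since $V_t$ and $1/E(V_t)$ are monotone, the total variation of $Y$ is at most $c=2/E(V_S)$. For any partition $(t_k)$ of $[0,S]$, the martingale property gives
\begin{align*}
|E(X_SY_S)-1|&=\Bigl|E\sum_k(X_{t_k}-X_{t_{k-1}})(Y_{t_k}-Y_{t_{k-1}})\Bigr|\\
&\le c\,E\max_k|X_{t_k}-X_{t_{k-1}}|.
\end{align*}
The bound tends to $0$ with the mesh, by dominated convergence. Thus $E(U_SV_S)=E(U_S)E(V_S)$. The joint Fourier--Laplace transform of the increments of $W$ and $\tau$ factorizes, which proves independence.
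\end{proof}

\section{Non-decreasing processes and their inverses}\label{app:inverse}

Set $\tau(s)=0$ for $s<0$, and let $\Theta$ be the set of $s\ge0$ such that $\tau(s-)=\tau(s)$ almost surely. Its complement in $[0,\infty)$ is at most countable, and is empty under (e.ii) or (e.iii). The next lemma uses neither martingales nor independence.

\begin{lem}\label{lem:inverse}
Assume Hypothesis \ref{hyp:RV}(a) and (b.iii). Suppose that $(M_n,A_n)\toJ(M,A)$, where $M=W\circ A$ and the processes $W$ and $A$ are continuous. Then $(M_n,A_n,W_n)\toC(M,A,W)$. Moreover, $Z_n=(M_n,A_n,\tau_n,W_n)$ satisfies \eqref{eq:M1}, and its finite dimensional distributions along $\Theta$ converge to those of $Z=(M,A,\tau,W)$.
\end{lem}

\begin{proof}
As $A$ is continuous, $A\circ\tau(s)=s$ and so $W=M\circ\tau$. Thus $Z_n$ and $Z$ are measurable functions of $(M_n,A_n)$ and $(M,A)$. By (F3), we may assume that $(M_n,A_n)\to(M,A)$ locally uniformly, and argue path by path.

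Given $S$, choose $T$ with $A(T)>S$. For large $n$ we have $A_n(T)>S$, hence $\tau_n(S)\le T$. Let $s\le S$ and $u=\tau_n(s)$. Then $A_n(u-)\le s\le A_n(u)$, where $A_n(0-)=0$. Since $A(u-)=A(u)$, it follows that
\begin{equation}\label{eq:key}
\sup_{s\le S}|A\circ\tau_n(s)-s|\le\sup_{t\le T}|A_n(t)-A(t)|\longrightarrow0 .
\end{equation}
Therefore, by uniform continuity of $W$ on compact sets,
\[
\sup_{s\le S}|W_n(s)-W(s)|\le\sup_{t\le T}|M_n(t)-M(t)|+\sup_{s\le S}|W\{A\circ\tau_n(s)\}-W(s)|\longrightarrow0 .
\]
This proves the first assertion. Next, for $\eta>0$ and large $n$, \eqref{eq:key} gives $\tau(s-\eta)\le\tau_n(s)\le\tau(s+\eta)$. So $Z_n(s)\to Z(s)$ almost surely for each $s\in\Theta$.

Finally, let $t_1<t_2<t_3$. By monotonicity, $\tau_n(t_2)$ is a convex combination of $\tau_n(t_1)$ and $\tau_n(t_3)$. Using the same weights in all coordinates, we see that the distance from $Z_n(t_2)$ to $[Z_n(t_1),Z_n(t_3)]$ is at most the oscillation of $(M_n,A_n,W_n)$ on $[t_1,t_3]$. This triple converges locally uniformly to a continuous path, so \eqref{eq:M1} holds.
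\end{proof}

\section{Tightness}\label{app:tight}

For $x\ge0$ and $K>0$, one has $x^2\,\mathbb I(x>2K)\le4(x-K)_+^2\le4x^2\,\mathbb I(x>K)$. Hence, for square integrable variables $X_n$, the sequence $X_n^2$ is uniformly integrable if and only if
\begin{equation}\label{eq:UI}
\lim_{K\to\infty}\limsup_{n\to\infty}E\{(|X_n|-K)_+^2\}=0 .
\end{equation}

\begin{lem}\label{lem:tight}
Assume Hypothesis \ref{hyp:RV}(b) with $A$ continuous, and {\rm(L)}. Then $(M_n,A_n)$ is $\cC$-tight. For every limit point $(M,A)$, the process $M$ is a continuous martingale with $\langle M\rangle=A$, in the usual augmentation of the filtration generated by $(M,A)$.
\end{lem}

\begin{proof}
By (b) and (F4), the sequence $A_n(T)$ is uniformly integrable for every $T$. For $\sigma_n$ and $\delta_n$ as in (F1),
\[
E\bigl[\{M_n(\sigma_n+\delta_n)-M_n(\sigma_n)\}^2\bigr]=E\{A_n(\sigma_n+\delta_n)-A_n(\sigma_n)\}\longrightarrow0,
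\]
because the last increment tends to $0$ in probability by (F2), and is at most $A_n(T+1)$. Also, by Doob's inequality,
\begin{equation}\label{eq:doob}
P\Bigl\{\sup_{t\le T}|M_n(t)|>K\Bigr\}\le K^{-2}\sup_mE\{A_m(T)\}.
\end{equation}
So $M_n$ is $\cJ_1$-tight by (F1), and $(M_n,A_n)$ is $\cC$-tight by (L) and (F2).

Now let $\rho_n=T\wedge\inf\{t;\,|M_n(t)|>K\}$. Then $|M_n(\rho_n)|\le K+J_T(M_n)$, so
\begin{align*}
E\{(|M_n(T)|-K)_+^2\}&\le2E\{J_T(M_n)^2\}+2E\bigl[\{M_n(T)-M_n(\rho_n)\}^2\bigr]\\
&\le2E\{J_T(M_n)^2\}+2E\{A_n(T)\,\mathbb I(\rho_n<T)\}.
\end{align*}
The first term tends to $0$ as $n\to\infty$, by (L). The second tends to $0$ as $K\to\infty$, uniformly in $n$, by \eqref{eq:doob} and the uniform integrability of $A_n(T)$. By \eqref{eq:UI}, $M_n(T)^2$ is uniformly integrable.

Let $X_n$ be either $M_n$ or $M_n^2-A_n$. If $s_1,\dots,s_k\le s<t$ and $f$ is bounded and continuous, then
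\[
E\bigl[f\bigl\{(M_n(s_j),A_n(s_j))_{j\le k}\bigr\}\,\{X_n(t)-X_n(s)\}\bigr]=0 .
\]
By uniform integrability, this identity passes to any limit point. Thus $M$ and $M^2-A$ are martingales for the filtration generated by $(M,A)$. Being continuous, they remain so for its usual augmentation.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:cont}}\label{pf:prop}

Fix $T,\ve>0$ and an integer $K\ge1$. Suppose that $A_n(T)\le K\ve$ and that $A_n$ has a jump larger than $2\ve$ at some time $t\le T$. Then some integer $k\in[0,K]$ satisfies
\[
A_n(t-)\le k\ve<(k+1)\ve<A_n(t),
\]
and so $\tau_n(k\ve)=\tau_n\{(k+1)\ve\}=t$. Writing $G_{n,k}$ for the event that $\tau_n(k\ve)=\tau_n\{(k+1)\ve\}$, we obtain
\begin{equation}\label{eq:jumpA}
P\{J_T(A_n)>2\ve\}\le\frac{E\{A_n(T)\}}{K\ve}+\sum_{k=0}^KP(G_{n,k}).
\end{equation}

Recall that $A_n\circ\tau_n(s)\ge s$ for all $s$. So the variable $A_n\circ\tau_n(k\ve)-k\ve$ is non-negative, and is at least $\ve$ on $G_{n,k}$. Under (d) its mean tends to $0$, hence $P(G_{n,k})\to0$. If instead $W_n\toC W$, the same limit follows from the portmanteau theorem, because $W_n(k\ve)=W_n\{(k+1)\ve\}$ on $G_{n,k}$. Letting $n\to\infty$ and then $K\to\infty$ in \eqref{eq:jumpA} gives $J_T(A_n)\toP0$. By (b.i) and (F2), $A$ is continuous.

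Under (e.i), $e^{-A(t)}/E\{e^{-A(t)}\}$ is then a continuous martingale of finite variation on compact sets. By (F5) it is identically $1$, so $A$ is deterministic. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:thm}

By Proposition \ref{prop:cont}, $A$ is continuous, and hence so is $(M,A,W)$. Lemma \ref{lem:inverse} shows that (1) implies (2), and the converse is trivial.

\smallskip
\emph{(3) implies (1).} By Lemma \ref{lem:tight}, $(M_n,A_n)$ is $\cC$-tight. Consider a subsequence converging to some $(M',A')$, and let $\tau'$ be the inverse of $A'$. The pair $(A',\tau')$ has the law of $(A,\tau)$. By Lemma \ref{lem:tight} and (F5), $M'=W'\circ A'$, where $W'$ is a Brownian motion for a filtration to which $\tau'$ is adapted. In particular, $W'(t)-W'(s)$ is independent of
\[
\cG_s=\sigma\{W'(u),\tau'(u);\,u\le s\}.
\]
It suffices to prove that $W'$ is independent of $A'$, since every limit point then has the law of $(M,A)$.

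Under (e.i) this is clear, because $A'$ is deterministic. Otherwise (I) holds, as does (e.ii) or (e.iii), so $\tau'(0)=0$ and $\Theta=[0,\infty)$. By Lemma \ref{lem:inverse}, all finite dimensional distributions of $(W_n,\tau_n)$ converge along the subsequence to those of $(W',\tau')$. The covariances in (I) therefore vanish for $(W',\tau')$. By uniqueness of Laplace transforms and a monotone class argument, $\tau'(t)-\tau'(s)$ is independent of $\cG_s$. Lemma \ref{lem:indep} now shows that $W'$ is independent of $\tau'$, hence of its inverse $A'$.

\smallskip
\emph{(1) implies (3).} As $M$ is continuous, $M_n(T)$ converges in law to $M(T)$, and $J_T(M_n)\toP0$ by (F2). By (b.ii) and the independence of $W$ and $A$,
\[
E\{M_n(T)^2\}=E\{A_n(T)\}\longrightarrow E\{A(T)\}=E\{M(T)^2\}.
\]
So $M_n(T)^2$ is uniformly integrable, by (F4). Put $M_n^*=\sup_{t\le T}|M_n(t)|$. Doob's inequality for the submartingale $(|M_n|-K)_+$ reads
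\[
E\{(M_n^*-K)_+^2\}\le4E\{(|M_n(T)|-K)_+^2\}.
\]
By \eqref{eq:UI}, $(M_n^*)^2$ is uniformly integrable. Since $J_T(M_n)\le2M_n^*$, condition (L) follows.

If (e.i) fails, then $\tau$ has independent increments and $\Theta=[0,\infty)$. By Lemma \ref{lem:inverse}, the covariance in (I) converges to the corresponding one for $(W,\tau)$. The latter is zero, because $\tau$ has independent increments and is independent of $W$. So (I) holds.

\smallskip
\emph{The $\cM_1$-convergence.} Assume (1). Lemma \ref{lem:inverse} gives \eqref{eq:M1} and the convergence of the finite dimensional distributions along the dense set $\Theta$, so only the time $0$ remains to be considered. Under (e.ii) or (e.iii) it belongs to $\Theta$, and \eqref{eq:quad} follows. Under (e.i), the vector $Z(0)=(0,0,\tau(0),0)$ is constant, while $Z_n(0)=(0,0,\tau_n(0),W_n(0))$ and $W_n(0)\toP0$. Thus \eqref{eq:quad} holds if and only if $\tau_n(0)\toP\tau(0)$. \qed

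\end{document}
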